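# Matrix Inequalities: A Law of Inertia for the Noncommutative LDLᵀ Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric matrix whose entries are noncommutative rational functions with real coefficients can be diagonalized by congruence in many ways. This paper determines what the diagonals have in common. We attach to each such matrix a finite list of irreducible symmetric linear pencils, its *core*, and prove that size, rank and core are complete invariants for congruence. This computes the Witt group of the real free skew field. The key step extends the Amer–Brumer theorem to any number of noncommuting variables: a symmetric linear pencil has no larger isotropic subspaces over the free skew field than over $\mathbb R$.

The question comes from symbolic convexity testing, where the diagonal is a list of inequalities, so we also ask how short such descriptions can be. For a bounded solution set of a monic linear matrix inequality in symmetric variables, we find the least size of a rational matrix inequality which defines the set, without poles, in a neighborhood of it. Poles can reduce the size exponentially. Even with poles, no bound depending only on the number of variables exists, already for two variables. We also show that denominators never shorten a sum of squares representation of a noncommutative polynomial.

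**Mathematics Subject Classification.** Primary 16K40, 11E39; Secondary 15A22, 14P10, 47A63.

**Keywords.** Free skew field, Congruence, Witt group, Linear pencil, Matrix inequalities.

## 1. Introduction

Camino, Helton, Skelton and Ye [CHSY03] find the region where a noncommutative rational function is matrix convex by writing its Hessian as $V^TMV$ and factoring $M=LDL^T$. The output is the list of diagonal entries of $D$. They observe that different pivot orders give very different lists, some much more useful than others. Indeed any factorization $M=F^TDF$, with $F$ invertible and $D$ diagonal, serves the same purpose. This suggests a question.

*When are two lists diagonalizations of the same matrix?*

For real matrices the answer is Sylvester's law of inertia. This paper gives the answer for matrices of noncommutative rational functions.

### 1.1. The Idea Behind the Answer

Sylvester's law has two building blocks, $+1$ and $-1$. In the noncommutative law the building blocks are all irreducible symmetric linear pencils. Loosely, we proceed as follows.

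1. Write $M$ as a Schur complement in a symmetric pencil.
2. Remove the part of the pencil which is visibly trivial after a real change of basis.
3. Split what remains into irreducible pencils.

The resulting list is the *core* of $M$. Theorem 3.2 says that, up to real changes of basis, *the core is independent of all choices, and two symmetric matrices of equal size and rank are congruent exactly when their cores agree.*

Steps 2 and 3 follow the standard reduction of forms in an abelian category [QSS79], which Sheiham [She03] used in a similar way to compute boundary link cobordism groups. What must be proved here is that rational changes of basis identify nothing further. In one variable the result amounts to Milnor's description of the Witt group of $\mathbb R(t)$ [Mil70]. We know of no earlier classification in two or more noncommuting variables.

### 1.2. The Theory: Rational vs Real Isotropy

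The theorem of Amer and Brumer [Ame76, Bru78] says that two quadratic forms $q_0,q_1$ vanish on a common subspace of dimension $m$ exactly when $q_0+tq_1$ vanishes on a subspace of dimension $m$ over the field of rational functions of $t$. With more commuting variables this is false. Theorem 3.1 says that *it is true with any number of noncommuting variables*. The proof rests on the formula of Cohn and Fortin–Reutenauer for the rank of a pencil.

Positive noncommutative polynomials are sums of squares [Hel02], and so are positive noncommutative rational functions [Vol21, JKV26]. Theorem 3.1 controls the number of squares: *a polynomial which is a sum of $m$ squares $\rho^T\rho$ of rational functions is a sum of $m$ such squares of polynomials* (Theorem 3.4). This is a free version of the Cassels–Pfister theorem, and it shows that in two or more variables the number of rational squares needed is unbounded. Harrison [Har11] proved unboundedness when polynomial multipliers are allowed. That does not cover rational functions, since noncommutative denominators cannot in general be cleared.

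### 1.3. The Length of a List

Lists which are not congruent may still define the same region. The basic regions are the solution sets of linear matrix inequalities [HM12], and [HKMV21] characterizes the polynomials which describe them. We ask for the size of a description.

For a bounded solution set of a monic linear matrix inequality in symmetric variables, Theorem 5.1 gives the least size of a description which is valid and has no poles near the set. Validity at every point where the description is defined costs at most one more row.

In $g$ commuting variables, the Bröcker–Scheiderer theorem reduces every finite list of strict polynomial inequalities to $g$ inequalities [BCR98, §6.5]. Theorem 5.3 shows that no such bound exists in two noncommuting variables, even for intersections of half planes and even when poles are allowed. We do not determine the exact least size when poles are allowed.

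### 1.4. An Example

**Example 1.1.** Let $X,Y$ be symmetric. The $2\times2$ coefficient matrix found in [CHSY03, Example 5.3] for the function $(X-Y^{-1})^{-1}$ is the inverse of
$$L=\begin{pmatrix}X&-1\\-1&Y\end{pmatrix}.$$
Its two pivot orders give the lists
$$\{(X-Y^{-1})^{-1},\ Y^{-1}\}\qquad\text{and}\qquad\{(Y-X^{-1})^{-1},\ X^{-1}\}.$$
The matrix $L^{-1}=L^{-1}LL^{-1}$ is congruent to $L$, and $L$ is irreducible. So both lists have the core $\{L\}$, and a list of two nonzero functions diagonalizes the coefficient matrix exactly when it has this core. □

### 1.5. Notation

The letters $X_1,\dots,X_g$ do not commute, and the involution $T$ permutes them. Thus each letter is either symmetric or has its transpose among the letters. A tuple of $n\times n$ matrices substituted for the letters is written $\mathcal X$. In an evaluated formula, a real matrix $c$ stands for $c\otimes I_n$. We identify a list with the block diagonal matrix formed from it.

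### 1.6. The Layout of the Paper

Part I contains definitions (Section 2), the main theorems (Section 3), examples (Section 4) and the results on sizes (Section 5). Part II contains the proofs. Sections 6 and 7 prove the classification, and Sections 8 to 10 prove the remaining theorems.

# Part I. The Invariant and Its Use

## 2. Rational Functions and Pencils

### 2.1. Congruence

Let $\mathbb K$ be the free skew field of noncommutative rational functions in $X_1,\dots,X_g$ with real coefficients [Coh95]. Subspaces of $\mathbb K^d$ are right subspaces, and $U\mathbb K$ denotes the span of a real subspace $U\subseteq\mathbb R^d$.

Symmetric matrices $M,M'$ over $\mathbb K$ are **congruent** if $M'=F^TMF$ with $F$ invertible over $\mathbb K$. They are **real congruent** if $F$ can be taken real. A subspace of $\mathbb K^d$ or $\mathbb R^d$ is **isotropic** for $M$ if $u^TMv=0$ for all $u,v$ in it. An invertible $M$ is **hyperbolic** if it has an isotropic subspace over $\mathbb K$ of half its size.

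We use Witt's theorems [Sch85, Chapter 7]. Common direct summands can be cancelled from a congruence. Each symmetric $M$ is congruent to a direct sum of a zero matrix, a hyperbolic matrix, and a matrix with no nonzero isotropic subspace, called its anisotropic part. These summands are unique up to congruence, and hyperbolic matrices of equal size are congruent.

We write $M\sim M'$ if the anisotropic parts are congruent. The classes form the **Witt group** of $\mathbb K$ under direct sum. Matrices of equal size and rank are congruent exactly when $M\sim M'$.

### 2.2. Pencils

A **pencil** is a possibly rectangular matrix $N=N_0+N_1X_1+\dots+N_gX_g$ with real $N_k$. Unless a pencil is evaluated, its kernel and its invertibility refer to $\mathbb K$. For a real subspace $U$ of its domain put
$$N(U)=N_0U+\dots+N_gU,\qquad \delta(U)=\dim U-\dim N(U).$$
We need two known results.

**Fact 2.1 (Linear Representation; [CR99], [HMS18, Theorem 4.2]).** *Every matrix over $\mathbb K$ has the form $cP^{-1}b$, with $b,c$ real and $P$ an invertible pencil. Given rational expressions for the entries, one can arrange that $P(\mathcal X)$ is invertible, and the formula holds, wherever all these expressions are defined.*

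**Fact 2.2 (Rank Formula; [Coh95], [FR04]).** *For every pencil $N$ we have $\dim_{\mathbb K}\ker N=\max_U\delta(U)$.*

Call $U$ **critical** for $N$ if it attains this maximum. For invertible $N$ this means $\dim N(U)=\dim U$.

An invertible pencil of size $d\ge1$ is **irreducible** if its only critical subspaces are $0$ and $\mathbb R^d$. Equivalently, real row and column operations cannot make it block triangular with smaller square diagonal blocks. If $N_0$ is invertible, the critical subspaces are the common invariant subspaces of the matrices $N_0^{-1}N_k$.

Two symmetric pencils $L,L'$ are **opposite** if $L'$ is real congruent to $-L$.

## 3. Main Theorems

**Theorem 3.1 (Rational versus Real Isotropy).** *Let $L$ be a symmetric pencil of size $d$. If $L$ has an isotropic subspace of dimension $m$ in $\mathbb K^d$, then it has one of dimension $m$ in $\mathbb R^d$.*

**Theorem 3.2 (Law of Inertia).** *For each symmetric matrix $M$ over $\mathbb K$ there is a possibly empty list $L_1,\dots,L_t$ of irreducible symmetric pencils such that*

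i. $M\sim L_1\oplus\dots\oplus L_t$;

ii. *$L_i$ and $L_j$ are not opposite for $i\ne j$.*

*The list is unique up to order and real congruence of its members. We call it the* **core** *of $M$. Two symmetric matrices are congruent if and only if they have the same size, rank and core.*

Thus the Witt group of $\mathbb K$ is a direct sum of cyclic groups, one for each irreducible symmetric pencil $L$ taken up to sign and real congruence. The summand is $\mathbb Z/2$ if $L$ is opposite to itself, and $\mathbb Z$ otherwise. With no variables the irreducible pencils are $\pm1$ up to real congruence, and we recover Sylvester's law.

The next corollary, with $s=1$, says which functions can occur in a diagonalization of $M$.

**Corollary 3.3.** *Let $M$ and $D$ be invertible symmetric matrices over $\mathbb K$ of sizes $r\ge s$. Let $C$, of size $e$, be the core of $M\oplus(-D)$. Then $D=F^TMF$ has a solution $F$ over $\mathbb K$ if and only if $C$ has a real isotropic subspace of dimension at least $(e-r+s)/2$.*

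**Theorem 3.4 (Removing Denominators).** *Let $L$ be a symmetric pencil such that $v^TLv\ne0$ for every nonzero real vector $v$; for instance, let $L$ be monic, that is, $L_0=I$. Let $Q$ be a matrix of polynomials of degree at most $2h+1$. If $Q=F^TLF$ for some matrix $F$ over $\mathbb K$, then $Q=G^TLG$ for some matrix $G$ of polynomials of degree at most $h$.*

## 4. Examples

**Example 4.1.** Theorem 3.1 depends on noncommutativity. For symmetric $X,Y$ take
$$L=\begin{pmatrix}0&S^T\\S&0\end{pmatrix},\qquad S=\begin{pmatrix}0&X&Y\\-X&0&1\\-Y&-1&0\end{pmatrix}.$$
A Schur complement in $S$ equals $YX-XY$. Hence $L$ is invertible and has no real isotropic subspace of dimension $4$. If $X$ and $Y$ commute, then $S$ has rank $2$, and $L$ has an isotropic subspace of dimension $4$ over $\mathbb R(X,Y)$. □

**Example 4.2.** For symmetric $X,Y$ put
$$L'=\begin{pmatrix}1&X\\X&-1\end{pmatrix},\qquad L''=\begin{pmatrix}1&X&Y\\X&-1&0\\Y&0&-1\end{pmatrix}.$$
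Both are irreducible, because the matrices $L_0^{-1}L_k$ generate the Lie algebras $\mathfrak{so}(2)$ and $\mathfrak{so}(3)$. Schur complements show that $1+X^2$ has core $\{L',1\}$ and $p=1+X^2+Y^2$ has core $\{L'',1,1\}$.

A rotation through a right angle takes $L'$ to $-L'$, so $L'$ has order two in the Witt group. The pencil $L''$ is not opposite to itself, since its constant term has nonzero signature. By Theorem 3.2, *$pI_m$ is not congruent to $I_m$ for any $m\ge1$*, although both are positive definite at all symmetric matrices. So Pfister's local-global principle, that forms with equal signatures differ by torsion, fails for signatures at matrix tuples. □

**Example 4.3.** Let $Q=\sum v^Tv$, summed over the $g^h$ words $v$ of length $h$. Suppose $Q=\sum_{i=1}^m\rho_i^T\rho_i$ with $\rho_i\in\mathbb K$. By Theorem 3.4 with $L=I_m$, we may take the $\rho_i$ to be polynomials of degree at most $h$. The $m\times g^h$ matrix $A$ of their coefficients of degree $h$ satisfies $A^TA=I$, so $m\ge g^h$. Hence the Pythagoras number of $\mathbb K$ is infinite for $g\ge2$. □

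## 5. The Size of a Description

In this section all variables are symmetric, and they are evaluated at real symmetric matrices of all sizes.

### 5.1. Descriptions Without Poles

Let $L$ be a monic symmetric pencil of size $d$, and put $\Omega=\{\mathcal X:L(\mathcal X)\ge0\}$. Assume that $\Omega$ is bounded and that no smaller monic symmetric pencil defines it.

Say that a symmetric matrix $M$ over $\mathbb K$ **cuts out $\Omega$ without poles** if, for some $\varepsilon>0$, its entries are given by expressions defined throughout $(1+\varepsilon)\Omega$, and on that set
$$M(\mathcal X)>0\iff L(\mathcal X)>0.\tag{5.1}$$
Let $\kappa$ be the least codimension of a subspace $W\subseteq\mathbb R^d$ such that the compression $L_W$ of $L$ to $W$ is positive definite at every point of $\Omega$, boundary included.

**Theorem 5.1 (Least Size Without Poles).** *Under these assumptions, the least size of a matrix which cuts out $\Omega$ without poles is $\kappa$. There is such a matrix of size $\kappa+1$ which satisfies (5.1) wherever it is defined.*

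### 5.2. Descriptions With Poles

The pivots of an LDLᵀ decomposition often have poles on the boundary of the region. Such poles can be very useful.

**Example 5.2.** Let $m=2^k\ge4$, $\theta_j=2\pi j/m$ and $\ell_j=X\cos\theta_j+Y\sin\theta_j$. The pencil $L=\operatorname{diag}(1-\ell_1,\dots,1-\ell_m)$ defines the free regular $m$-gon. It has least size, since the determinant of any defining pencil vanishes on $m$ lines in $\mathbb R^2$.

At the pair $\begin{pmatrix}1&0\\0&-1\end{pmatrix},\begin{pmatrix}0&1\\1&0\end{pmatrix}$, the pencil is positive semidefinite with a kernel of dimension $m$. This kernel must meet $W\otimes\mathbb R^2$ trivially, so $\kappa\ge m/2$. The quadratics $1-\ell_j^2$, $j\le m/2$, cut out the polygon. Hence *the least size without poles is exactly $m/2$.*

*With poles, $\log_2m$ inequalities suffice.* We use cyclic reduction [BGN70]. Let $p,u,v$ be symmetric and $\ell=u\cos\theta+v\sin\theta$. The two inequalities $p\pm\ell>0$ are equivalent to $p>0$ and $p-\ell p^{-1}\ell>0$. Moreover $p-\ell p^{-1}\ell=p'-u'\cos2\theta-v'\sin2\theta$, where
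$$p'=p-\tfrac12(up^{-1}u+vp^{-1}v),\quad u'=\tfrac12(up^{-1}u-vp^{-1}v),\quad v'=\tfrac12(up^{-1}v+vp^{-1}u).$$
Each step halves the number of angles. Starting from $(p_0,u_0,v_0)=(1,X,Y)$, we arrive at the list $\{p_1,\dots,p_{k-1},\,p_k-u_k\}$. □

Poles nevertheless cannot keep the size bounded.

**Theorem 5.3 (No Bound in Two Variables).** *Let $n\ge1$ and $m=n(n+3)/2$. There are $m$ functions $f_j=1-a_jX-b_jY$, with $a_j,b_j$ real, having the following property. Suppose $M$ is a symmetric $s\times s$ matrix over $\mathbb K$, and in every large matrix size there is a dense set of pairs on which $M$ is defined and*
$$M>0\iff f_1>0,\dots,f_m>0.$$
*Then $s\ge(n+3)/2>\sqrt{m/2}$.*

These regions arise in convexity testing: the Hessian of $\sum f_j^{-1}$ is a weighted sum of squares with weights $2f_j^{-1}$.

# Part II. Proofs

## 6. Critical Subspaces and Isotropy

For a symmetric pencil $N$ of size $d$ and a real subspace $U$, put
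$$U^\perp=\{v\in\mathbb R^d: v^TNu=0\text{ for all }u\in U\}.$$
This is the Euclidean orthogonal complement of $N(U)$.

**Lemma 6.1.** *Let $N$ be a pencil.*

i. *Sums and intersections of critical subspaces are critical.*

ii. *The smallest critical subspace is the smallest real subspace $U$ with $\ker N\subseteq U\mathbb K$.*

iii. *If $N$ is symmetric and $U$ is critical, then $U^\perp$ is critical. In particular, the smallest critical subspace of a symmetric pencil is isotropic.*

*Proof.* We have $N(U+U')=N(U)+N(U')$ and $N(U\cap U')\subseteq N(U)\cap N(U')$. Hence $\delta(U+U')+\delta(U\cap U')\ge\delta(U)+\delta(U')$, which gives (i).

Since $N$ maps $U\mathbb K$ into $N(U)\mathbb K$, its kernel on $U\mathbb K$ has dimension at least $\delta(U)$. So $\ker N\subseteq U\mathbb K$ for critical $U$. Conversely, if $\ker N\subseteq U\mathbb K$, then Fact 2.2 applied to $N|_U$ shows that $U$ contains a critical subspace. This gives (ii).

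By symmetry, $N(U^\perp)$ is Euclidean orthogonal to $U$. Therefore
$$\delta(U^\perp)\ge(d-\dim N(U))-(d-\dim U)=\delta(U),$$
which gives (iii). □

### 6.1. Proof of Theorem 3.1

Let $\mathcal W\subseteq\mathbb K^d$ be isotropic for $L$, of dimension $m$.

*Step 1: describe $\mathcal W$ by a pencil.* Write $\mathcal W$ as the kernel of a matrix $cP^{-1}b$, using Fact 2.1. The projection $(w,z)\mapsto w$ maps the kernel of the pencil
$$\begin{pmatrix}b&-P\\0&c\end{pmatrix}$$
bijectively onto $\mathcal W$. Restrict this pencil to its smallest critical subspace, cut the target down to the image of that subspace, and choose bases. By Lemma 6.1(ii) we obtain a $q\times(q+m)$ pencil $N$ and a real $d\times(q+m)$ matrix $\pi$ such that

a. $\pi$ maps $\ker N$ bijectively onto $\mathcal W$;

b. $N(\mathbb R^{q+m})=\mathbb R^q$;

c. $\ker N\not\subseteq U\mathbb K$ for every proper subspace $U\subset\mathbb R^{q+m}$.

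*Step 2: find a real multiplier.* Put $\tilde L=\pi^TL\pi$ and form the symmetric pencil
$$B=\begin{pmatrix}\tilde L&N^T\\N&0\end{pmatrix}.$$
The range of $N^T$ lies in $\{a:w^Ta=0\text{ for all }w\in\ker N\}$. Both spaces have dimension $q$, so they are equal. By (a) and isotropy, $\tilde Lw$ lies in this space whenever $w\in\ker N$. Thus every $w\in\ker N$ extends to a vector $(w,y)\in\ker B$.

Let $S$ be the smallest critical subspace for $B$. By Lemma 6.1, $S$ is isotropic for $B$ and $\ker B\subseteq S\mathbb K$. By (c), $S$ projects onto all of $\mathbb R^{q+m}$.

If $(0,y)\in S$, isotropy now gives $y^TNu=0$ for all real $u$, and so $y=0$ by (b). Hence $S$ is the graph of a real $q\times(q+m)$ matrix $\Phi$. Isotropy of this graph says that
$$\tilde L+N^T\Phi+\Phi^TN=0.\tag{6.1}$$

*Step 3: count dimensions.* In this step the kernels of real matrices are real subspaces. By (6.1), $\ker\Phi$ is isotropic for $\tilde L$. So $\pi(\ker\Phi)$ is isotropic for $L$, and we must show that its dimension is at least $m$.

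Put $Z=\ker\Phi\cap\ker\pi$. For $z\in Z$, equation (6.1) gives $\Phi^TNz=0$, so $N(Z)\subseteq\ker\Phi^T$. By (a), $N$ is injective on $Z\mathbb K$. Therefore
$$\dim Z\le\dim N(Z)\le\dim\ker\Phi^T=\dim\ker\Phi-m.$$
Thus $\dim\pi(\ker\Phi)\ge m$. □

## 7. The Core

Call an invertible symmetric pencil **reduced** if it has no nonzero subspace which is both critical and isotropic.

### 7.1. Construction

Given a symmetric matrix $M=cP^{-1}b$, put
$$H=\begin{pmatrix}0&P\\P^T&0\end{pmatrix},\qquad \beta=\begin{pmatrix}b\\-c^T/2\end{pmatrix},\qquad \Lambda=\begin{pmatrix}0&\beta^T\\\beta&H\end{pmatrix}.\tag{7.1}$$
The Schur complement $-\beta^TH^{-1}\beta$ equals $\frac12(M+M^T)=M$. So $\Lambda$ is congruent to $M\oplus H$. Since $H$ is hyperbolic, $\Lambda\sim M$.

**Lemma 7.1.** *Every invertible symmetric pencil $\Lambda$ is real congruent to a pencil*
$$\begin{pmatrix}0&0&R^T\\0&C&*\\R&*&*\end{pmatrix}\tag{7.2}$$
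*with $R$ square and invertible and $C$ reduced. We have $\Lambda\sim C$. Moreover, $C$ is real congruent to a direct sum of irreducible symmetric pencils.*

*Proof.* Let $U$ be a maximal critical isotropic subspace. Then $U\subseteq U^\perp$, and $U^\perp$ has codimension $\dim U$. A basis adapted to this flag gives (7.2), with $R$ and $C$ invertible because $\Lambda$ is.

If $U'$ is critical and isotropic for $C$, then $U\oplus U'$ is isotropic for $\Lambda$, and $\dim\Lambda(U\oplus U')\le\dim U+\dim U'$. So $U\oplus U'$ is critical, and $U'=0$ by maximality. Thus $C$ is reduced.

Using $R$ to clear the starred blocks shows that $\Lambda$ is congruent to
$$C\oplus\begin{pmatrix}0&R^T\\R&0\end{pmatrix}.\tag{7.3}$$
Hence $\Lambda\sim C$.

Finally, let $V$ be critical for $C$. Then $V\cap V^\perp$ is critical and isotropic, hence zero. So $C$ splits along $V\oplus V^\perp$ into two reduced pencils. Induction on the size finishes the proof. □

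### 7.2. Opposite Pairs

**Lemma 7.2.** *A direct sum $C=L_1\oplus\dots\oplus L_t$ of irreducible symmetric pencils is reduced if and only if $L_i$ and $L_j$ are not opposite for any $i\ne j$.*

*Proof.* The graph of a real congruence between $L_i$ and $-L_j$ is critical and isotropic.

Conversely, suppose $C$ is not reduced. Then it has a minimal nonzero critical subspace $U$ which is isotropic. Let $V_i$ be the space of $L_i$ and $V_i'$ the sum of the other $V_j$. Both are critical. The projection $U\to V_i$ has kernel $U\cap V_i'$ and image $(U+V_i')\cap V_i$, and these are critical by Lemma 6.1. So each projection is zero or bijective.

Discard the summands for which it is zero, and change bases in the others. We may then assume $U=\{(u,\dots,u):u\in\mathbb R^e\}$. Isotropy says that $\sum L_i=0$.

The space $C(U)$ has dimension $e$ and projects onto $L_1(\mathbb R^e)=\mathbb R^e$. It is therefore a graph over the first factor, which means that $L_i=a_i^TL_1$ for real matrices $a_i$. By symmetry,
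$$L_i=a_i^TL_1=L_1a_i,\qquad a_1=I,\qquad \sum a_i=0.$$

Every $b$ in the algebra $\mathbb R[a_i]$ satisfies $b^TL_1=L_1b$. So $L_1(\ker b)\subseteq\ker b^T$, and $\ker b$ is critical for $L_1$. Thus $b$ is zero or invertible, and $\mathbb R[a_i]$ is isomorphic to $\mathbb R$ or $\mathbb C$.

Either some $\mathbb R[a_i]$ is $\mathbb C$, or all $a_i$ are scalars and one of them is negative. In both cases there are $i\ne1$ and $b\in\mathbb R[a_i]$ with $b^2=-a_i$. Then $b^TL_1b=L_1b^2=-L_i$. □

### 7.3. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Removing a zero summand, we may assume that $M$ is invertible. Existence follows from (7.1) and Lemmas 7.1 and 7.2.

Suppose that $L_1,\dots,L_t$ and $L_1',\dots,L_{t'}'$ both satisfy (i) and (ii), and are not both empty. The pencil
$$E=L_1\oplus\dots\oplus L_t\oplus(-L_1')\oplus\dots\oplus(-L_{t'}')$$
is hyperbolic. By Theorem 3.1 it has a real isotropic subspace $U$ of half its size. Since $E(U)$ is Euclidean orthogonal to $U$, the subspace $U$ is critical.

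By Lemma 7.2, two summands of $E$ are opposite. By (ii) they come from different lists, so some $L_i$ is real congruent to some $L_j'$. Cancel them and repeat. This proves uniqueness. The last assertion follows from Section 2.1. □

*Proof of Corollary 3.3.* A solution $F$ exists exactly when $M$ is congruent to $D\oplus D'$ for some $D'$. By Witt cancellation, this holds exactly when the anisotropic part of $M\oplus(-D)$ has size at most $r-s$. That size is $e-2m$, where $m$ is the largest dimension of an isotropic subspace for $C$ over $\mathbb K$. Now apply Theorem 3.1. □

## 8. Proof of Theorem 3.4

Let $Q$ have size $s$. Let $w$ be the block column with entries $vI_s$, where $v$ runs over the words of length at most $h$. Splitting each monomial of $Q$ and symmetrizing, we write $Q=w^TAw$ with $A$ a symmetric pencil.

Define a pencil $N$, with one block row for each nonempty word of length at most $h$, by
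$$(Nz)_{X_kv}=z_{X_kv}-X_kz_v.$$
Say $N$ has size $q\times(q+s)$. Since $Nw=0$, the symmetric pencil
$$\begin{pmatrix}A&N^T\\N&0\end{pmatrix}\oplus(-L)$$
has the isotropic subspace $\{(wa,y,Fa):a\in\mathbb K^s,\ y\in\mathbb K^q\}$, of dimension $q+s$. By Theorem 3.1 it has a real isotropic subspace $S$ of that dimension.

We claim that the projection of $S$ to the first factor is injective. If $(0,y,x)\in S$, then $x^TLx=0$, so $x=0$. Put $Y=\{y:(0,y,0)\in S\}$. The projection of $S$ has codimension $\dim Y$, and by isotropy it is Euclidean orthogonal to $N^T(Y)$. Hence
$$\dim N^T(Y)\le\dim Y.\tag{8.1}$$

Identify $y$ with the vector polynomial $\sum_vy_vv$, which has no constant term. Let $\partial_k$ delete an initial letter $X_k$ from a word and annihilate all other words. Then $N^T(Y)=Y+\sum_k\partial_kY$. By (8.1), $Y$ is invariant under every $\partial_k$. But a suitable product of the $\partial_k$ takes any nonzero polynomial to one with nonzero constant term. So $Y=0$, as claimed.

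Consequently $S=\{(u,\Phi u,cu):u\in\mathbb R^{q+s}\}$ for real matrices $\Phi$ and $c$. Isotropy gives
$$A+N^T\Phi+\Phi^TN=c^TLc.$$
Multiplying by $w^T$ and $w$ yields $Q=G^TLG$ with $G=cw$. □

## 9. Descriptions Without Poles

We keep the assumptions of Section 5.1. The set $\Omega$ is closed under direct sums and under compressions to subspaces.

### 9.1. A Number Attached to a Pencil

For a square pencil $N$, let $\kappa(N)$ be the least number of rows of a real matrix $c$ such that
$$\ker N(\mathcal X)\cap\ker c=0\quad\text{for all }\mathcal X\in\Omega.\tag{9.1}$$
Real row and column operations do not change this number. Since $L\ge0$ on $\Omega$, taking $W=\ker c$ shows that $\kappa(L)=\kappa$.

The proof of the next lemma adapts the compression and separation arguments of [HM12, HKMV21].

**Lemma 9.1.** *We have $\kappa(N^T)=\kappa(N)$. If $N'$ is a diagonal block in a block triangular form of $N$ with square diagonal blocks, then $\kappa(N')\le\kappa(N)$.*

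*Proof.* Let $N$ have size $e$, and let $c$ satisfy (9.1). For $\mathcal X\in\Omega$ of size $n$ and a unit vector $v=(v_1,\dots,v_e)$ with $v_i\in\mathbb R^n$, define the $e\times e$ matrix $\Gamma$ by
$$\Gamma_{ij}=\langle v_i,(N(\mathcal X)v)_j\rangle.$$
Let $\mathcal S$ be the set of all pairs $(\Gamma,|cv|^2)$ so obtained. Direct sums show that $\mathcal S$ is convex. Compressing $\mathcal X$ to the span of the $v_i$ does not change the pair. So sizes $n\le e$ suffice, and $\mathcal S$ is compact.

After this compression, $\Gamma=0$ means $N(\mathcal X)v=0$. Thus (9.1) gives $(0,0)\notin\mathcal S$. By strict separation there are a real matrix $D$ and a real number $t$ with
$$\langle v,(DN(\mathcal X)+tc^Tc)v\rangle>0\quad\text{for all }\mathcal X\in\Omega,\ v\ne0.$$
Since $\mathcal S$ is compact, we may perturb $D$ to be invertible.

Now $N+tD^{-1}c^Tc$ is invertible throughout $\Omega$, and so is its transpose $N^T+tc^TcD^{-T}$. Therefore $N^T$ satisfies (9.1) with $cD^{-T}$ in place of $c$. This gives $\kappa(N^T)\le\kappa(N)$, and equality follows by symmetry.

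For the second assertion it suffices to treat $N=\begin{pmatrix}N'&*\\0&N''\end{pmatrix}$. Padding kernel vectors with zeros gives $\kappa(N')\le\kappa(N)$ and $\kappa(N''^T)\le\kappa(N^T)$. Now use the first assertion. □

We also need a known result on determinants of pencils.

**Fact 9.2 ([HKV18, Theorem 3.4], [KV17, Theorem 3.6]).** *Let $A_1,\dots,A_g$ generate a full complex matrix algebra. Then $\det(I-\sum A_k\otimes\mathcal X_k)$ is an irreducible polynomial on complex $n\times n$ tuples for all large $n$. If for all large $n$ it divides $\det(I-\sum B_k\otimes\mathcal X_k)$, then the tuple $A$ is a composition factor of the tuple $B$.*

### 9.2. Proof of Theorem 5.1: The Lower Bound

Let $M$, of size $s$, cut out $\Omega$ without poles. Form $\Lambda$ as in (7.1), with $P$ invertible throughout $(1+\varepsilon)\Omega$. Since $M(0)>0$, the matrix $\Lambda(0)$ is invertible. Let $C$ be the core, obtained as in Lemma 7.1. Then $C(0)$ is invertible too.

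Because $H$ is invertible on $\Omega$, the matrix $(I_s\ \ 0)$ satisfies (9.1) for $\Lambda$. Reversing the block rows of (7.2) and applying Lemma 9.1, we obtain
$$\kappa(C)\le\kappa(\Lambda)\le s.\tag{9.2}$$
It remains to show that $L$ is similar to a direct summand of $C(0)^{-1}C$.

*Step 1: $C$ is singular on the boundary of $\Omega$.* If $\mathcal X\in(1+\varepsilon)\Omega$ and $\Lambda(\mathcal X)$ is invertible, then (7.1) and (7.3) show that $M(\mathcal X)$ and $C(\mathcal X)$ have the same signature. Such points are dense, because $\Lambda(0)$ is invertible.

Let $L(\mathcal X_0)$ be positive semidefinite and singular, and suppose $C(\mathcal X_0)$ is invertible. Then $M$ has constant signature on a dense subset of a neighborhood of $\mathcal X_0$. This neighborhood contains an open set on which $L>0$ and an open set on which $L\not\ge0$. That contradicts (5.1).

Thus $C(\mathcal X)$ is singular whenever $L(\mathcal X)$ is positive semidefinite and singular. The same holds for complex Hermitian $\mathcal X$, since $\mathcal X\oplus\overline{\mathcal X}$ is unitarily equivalent to a real symmetric tuple and both pencils have real coefficients.

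*Step 2: compare determinants.* Here we argue as in [HKV18]. Split $L$ orthogonally into irreducible monic pencils $L_i$. By minimality none can be omitted. No two are similar, since similar monic symmetric pencils have equal determinants and hence equal solution sets.

Over $\mathbb C$, split each $L_i$ unitarily into irreducible Hermitian pencils. Discard, one at a time, the pieces not needed to define the Hermitian solution set. From each $L_i$ at least one piece $J$ survives.

There is a Hermitian tuple at which $J\not\ge0$ while the other survivors are positive semidefinite. Scaling it toward $0$, we make $J$ positive semidefinite and singular, and the other survivors positive definite. Padding with zeros gives such a tuple in every large size.

Near this tuple, the equation $\lambda_{\min}(J)=0$ defines a semialgebraic set of codimension one, since it meets every nearby ray from $0$. On this set $L$ is positive semidefinite and singular, so $\det J$ and $\det C$ both vanish there. These polynomials therefore have a common nonconstant factor. By Burnside's theorem, Fact 9.2 applies to $J$. It shows that the coefficient tuple of $J$ is a composition factor of $B$, where $C(0)^{-1}C=I-\sum B_kX_k$.

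*Step 3: split off $L$.* Since $C$ is a direct sum of irreducible pencils, $B$ is semisimple over $\mathbb R$, and hence over $\mathbb C$. So Step 2 gives a nonzero complex intertwiner from the coefficient tuple of $L_i$ to $B$. Its real or imaginary part is a nonzero real intertwiner, which is injective because $L_i$ is irreducible.

The $L_i$ thus give pairwise nonisomorphic simple submodules of $B$. Their sum is direct and has a complement. By Lemma 9.1 and (9.2), $\kappa=\kappa(L)\le\kappa(C)\le s$. □

### 9.3. Proof of Theorem 5.1: The Upper Bounds

Choose $W$ of codimension $\kappa$ with $L_W>0$ on $\Omega$. If $W=0$, the matrices $L$ and $L\oplus1$ suffice. Otherwise, compression and compactness as in Lemma 9.1 give constants $0<\eta\le\gamma$ with $\eta I\le L_W\le\gamma I$ on $\Omega$.

Since $L_W$ is monic, it is positive definite on $(1+\eta)\Omega$. Its LDLᵀ decomposition gives expressions for $L_W^{-1}$ which are defined there. Hence the Schur complement $S$ of $L_W$ in $L$ has size $\kappa$ and cuts out $\Omega$ without poles.

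Next put $E=I-L_W/\gamma$. Choose $j\ge1$ with $d^2(1-\eta/\gamma)^{2j}<1$, and define the polynomial
$$p=1-d\sum_i(E^{2j})_{ii}.$$
Then $p>0$ on $\Omega$.

Conversely, suppose $p(\mathcal X)>0$. Each diagonal block of $E(\mathcal X)^{2j}$ then has norm less than $1/d$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So $\|E(\mathcal X)\|<1$, and $L_W(\mathcal X)>0$. It follows that $p\oplus S$ satisfies (5.1) wherever it is defined. □

## 10. Proof of Theorem 5.3

We first find many half planes whose boundaries cross independently at one small pair of matrices. We then count signs, as in Bröcker's fan argument for commutative inequalities (see [ABR96]).

### 10.1. Choosing the Half Planes

The polynomials of degree at most $n$ in commuting variables $a,b$, with constant term $1$, form an affine space of dimension $m$. Map pairs of symmetric $n\times n$ matrices into it by
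$$\chi(\mathcal X,\mathcal Y)=\det(I-a\mathcal X-b\mathcal Y).$$
Dixon's theorem [Dix02, Bea00] says that a general complex plane curve of degree $n$ is the determinant of a symmetric $n\times n$ linear pencil. So the complexification of $\chi$ has dense image. Hence there is a real pair $\mathcal Z=(\mathcal X_0,\mathcal Y_0)$ at which $d\chi$ is surjective and $\chi(\mathcal Z)$ is irreducible of degree $n$.

There are infinitely many real $(a,b)$ for which $I-a\mathcal X_0-b\mathcal Y_0$ is positive semidefinite and singular. By Bézout's theorem, a polynomial of degree at most $n$ which vanishes at all of them is a scalar multiple of $\chi(\mathcal Z)$. If it also vanishes at the origin, it is zero. So we can choose $m$ such points $(a_j,b_j)$ whose evaluation functionals are independent on the polynomials of degree at most $n$ without constant term.

Put $f_j=1-a_jX-b_jY$. The functions $t_j=\det f_j$ vanish at $\mathcal Z$ and have independent differentials there. In particular each $f_j(\mathcal Z)$ has a one-dimensional kernel. Therefore, near $\mathcal Z$,
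$$f_j>0\iff t_j>0.\tag{10.1}$$

### 10.2. Counting Signs

Take $q$ so large that the hypothesis on $M$ holds in size $nq$. The $snq$ leading principal minors of $M$ are rational functions of the matrix entries. None is identically zero, since $M$ is positive definite somewhere. Replace each by the product $\varphi_i$ of its numerator and denominator, which has the same sign. Let $\varphi_0$ be a nonzero polynomial off whose zeros $M$ is defined.

Wherever $\varphi_0$, all the $\varphi_i$ and all the $\det f_j$ are nonzero, density and continuity give
$$\varphi_1>0,\dots,\varphi_{snq}>0\iff f_1>0,\dots,f_m>0.\tag{10.2}$$

Choose analytic coordinates $z_1,\dots,z_e$ centered at the direct sum of $q$ copies of $\mathcal Z$. List first the entries outside the diagonal blocks. Follow them by coordinates on the diagonal blocks which include the $mq$ copies of the functions $t_j$.

Given $\sigma\in\{\pm1\}^e$, choose $z_e,z_{e-1},\dots,z_1$ in this order, with signs $\sigma$, each sufficiently small in terms of the earlier choices. At the resulting point each $\varphi_i$ is nonzero and has the sign of its lexicographically least monomial. So the left side of (10.2) is a system of $snq$ affine equations for $\sigma$ over the field with two elements.

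The entries outside the diagonal blocks were chosen last. So by (10.1) all $f_j$ are invertible at this point, and they are all positive definite exactly when the $mq$ copies of the $t_j$ are positive. The right side of (10.2) thus defines a subspace of codimension $mq$.

A nonempty solution set of $snq$ affine equations has codimension at most $snq$. Hence $mq\le snq$, that is, $s\ge(n+3)/2$. □
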